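# How many entries determine a matrix of nonnegative rank $r$?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how few observed entries can force a unique completion of nonnegative rank at most $r$. Let $r\geq 2$ and $p\geq q\geq 10r$, and require the completion to be a $p\times q$ matrix without zero rows or columns. The minimum over all such matrices and all patterns of observed entries is of order $p+q+r^2/\log r$. The order is unchanged if finitely many completions are allowed, or if every entry of the completion must be positive. In comparison, a matrix of rank $r$ needs at least $rp$ observed entries to have finitely many completions of rank at most $r$. For large $r$ we obtain positive matrices of rank $r$ that are determined, among matrices of nonnegative rank at most $r$, by fewer entries than one $r\times r$ submatrix contains. When zero entries are allowed, we also show that the term linear in $p$ and $q$ is $2p+q$, up to a factor $1+3/\sqrt r$.

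## 1 Introduction

A nonnegative $p\times q$ matrix $M$ has *nonnegative rank* at most $r$ if $M=AB$ for some $A\in\mathbb R_{\geq0}^{p\times r}$ and $B\in\mathbb R_{\geq0}^{r\times q}$. Suppose that only the entries in a set $E\subseteq[p]\times[q]$ are observed, and write $M_E$ for the resulting partial matrix. This paper asks how small $E$ can be when $M$ is the only completion of $M_E$ of nonnegative rank at most $r$.

Kubjas and Metsälampi [KM26] studied such completions from a geometric point of view. Their Corollary 3.4 settles uniqueness for $r=1$: a positive matrix of rank one is determined by $E$ exactly when the bipartite graph of $E$ is connected. The minimum is then $p+q-1$ entries. They leave uniqueness and finiteness for $r\geq2$ open [KM26, Table 1, row 4]. We answer the extremal form of this question for $p\geq q\geq10r$.

For ordinary rank, finiteness and uniqueness have been studied through rigidity theory and algebraic matroids [SC10, KTT15]. A generic matrix of rank $r$ needs at least $r(p+q-r)$ entries, and every matrix of rank $r$ needs at least $r$ entries in each row (Remark 2.3). Uniqueness of the nonnegative factors of a fully observed matrix is treated in [DS03, LCP+08, HSS14, KK21]. It is also well known that a sparse nonnegative vector can be determined by few linear equations [DT05]. In the completion problem, however, the coefficients of those equations are unknown too. We are not aware of earlier bounds for the minimum considered here, apart from the upper bounds inherited from ordinary rank.

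We prove three results for $r\geq2$ and $p\geq q\geq 10r$, listed in Table 1. The first is a lower bound for every matrix without zero rows or columns. It holds as soon as the number of completions is finite (Theorem 3.1). The second is a matrix without zero rows or columns that is determined by $2p+q+O(r^2/\log r)$ entries (Theorem 5.1). The third is a positive matrix that is determined by $3(p+q)+O(r^2/\log r)$ entries (Theorem 5.3). Both examples have rank and nonnegative rank $r$.

| Completions | Matrix $M$ | Always needed for finiteness | Enough for uniqueness, for some $M$ and $E$ |
|---|---|---|---|
| rank $\leq r$ | rank $r$ | $rp$ | $r(p+q-r)$ |
| nonnegative rank $\leq r$ | no zero row or column | $\max\left\{\frac{2p+q}{1+3/\sqrt r},\frac{r^2}{50\log r}\right\}$ | $2p+q+O\left(\frac{r^2}{\log r}\right)$ |
| nonnegative rank $\leq r$ | positive | as in the row above | $3(p+q)+O\left(\frac{r^2}{\log r}\right)$ |

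*Table 1: Numbers of observed entries for $r\geq2$ and $p\geq q\geq10r$. The first row is standard.*

Thus the linear count from rank one persists up to $r$ of order $\sqrt{p\log p}$, and no further. The examples are necessarily special, since their factors must contain zeros (Remark 2.3). Examples with $O(p+q+r^2)$ entries are easy to write down (Example 5.2). The work lies in reaching the optimal order $r^2/\log r$, and in doing so with positive entries. That construction is probabilistic and improves on $r^2$ only for very large $r$.

The logarithm has a counterpart in the dimension theory of posets. The random selection in Lemma 3.2 is in the spirit of Füredi and Kahn [FK86]. Combining such a bound with the removal of vertices of large degree follows Esperet [Esp16], who showed that the largest boxicity of a graph with $m$ edges has order $\sqrt{m\log m}$. The short lists in Lemma 4.3 adapt the method of Erdős, Kierstead and Trotter [EKT91] for random bipartite posets; see also [BHK+20]. That method bounds the size of a cover, whereas we need to identify a decomposition exactly. In Section 5.2 we use a $6\times3$ matrix from [LCP+08] and the comparison with a second-order cone from [HSS14].

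Section 2 introduces stable factorizations, and Section 3 proves the lower bounds. In Section 4 we construct a stable factorization with $O(r^2/\log r)$ observed entries. In Section 5 we extend it to size $p\times q$ and make it positive.

**Notation and conventions.** A *cell* is a position $(i,j)$, a *line* is a row or a column, and a *rectangle* is a set of cells $I\times J$. We regard a set of cells as the edge set of a bipartite graph on the lines. The rows of $A$ are $a_i$ and the columns of $B$ are $b_j$. We write $e_k$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Logarithms are natural, and all constants in $O(\cdot)$ are absolute.

## 2 Background

In Section 2.1 we define two notions of uniqueness for factorizations. Section 2.2 states the probabilistic tools.

### 2.1 Identifiable and stable factorizations

A *factorization of size $r$* is a pair $(A,B)\in\mathbb R_{\geq0}^{p\times r}\times\mathbb R_{\geq0}^{r\times q}$. Its *terms* are the $r$ matrices $A_{:,k}B_{k,:}$. Two factorizations are *equivalent* if they have the form $(A,B)$ and $(AS,S^{-1}B)$, where $S$ is the product of a permutation matrix and a positive diagonal matrix.

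**Definition 2.1.** Let $(A,B)$ be a factorization of size $r$ with nonzero terms.

1. It is *$E$-identifiable* if every factorization $(A',B')$ of size $r$ with $(A'B')_E=(AB)_E$ is equivalent to it.
2. It is *$E$-stable* if every sequence $(A_t,B_t)$ of factorizations of size $r$ with $(A_tB_t)_E\to(AB)_E$ has a subsequence that converges to $(A,B)$ after each member is replaced by an equivalent one.

If $(A,B)$ is $E$-identifiable, then $AB$ is the unique completion of $(AB)_E$ of nonnegative rank at most $r$.

**Lemma 2.2.** *An $E$-stable factorization is $E$-identifiable.*

*Proof.* Apply stability to the constant sequence $(A',B')$. Equivalence only permutes the terms, so $(A',B')$ and $(A,B)$ have the same terms up to order. These are nonzero, so the factorizations are equivalent. ∎

A *limit term* is a limit $X\in\mathbb R_{\geq 0}^E$ of partial matrices $(u_tv_t^{\mathsf T})_E$ with $u_t,v_t\geq0$. If $(A_tB_t)_E$ converges, then each term is bounded on $E$ by nonnegativity. Along a subsequence, the terms therefore converge on $E$ to limit terms. Every fully observed $2\times2$ minor of a limit term vanishes. Hence its support $F\subseteq E$ satisfies

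$$(i,j),(i',j')\in F\ \text{ and }\ (i,j'),(i',j)\in E\quad\Longrightarrow\quad(i,j'),(i',j)\in F.\tag{2.1}$$

**Remark 2.3.** Let $M=AB$ have rank $r$, where $A$ and $B$ are real of sizes $p\times r$ and $r\times q$. If row $i$ has fewer than $r$ observed entries, then some $z\neq0$ satisfies $zb_j=0$ whenever $(i,j)\in E$. Replacing $a_i$ by $a_i+tz$ gives infinitely many completions of rank at most $r$. If $A$ is positive and $B$ is nonnegative, then for small $t$ these also have nonnegative rank at most $r$. In both settings, finiteness requires $|E|\geq rp$.

In the other direction, the $r$ rows and $r$ columns through a nonsingular $r\times r$ submatrix determine $M$ among matrices of rank at most $r$. They contain $r(p+q-r)$ entries.

### 2.2 Probabilistic inequalities

For a binomial random variable $Y$ with mean $\mu$, the Chernoff bounds give $\Pr(Y\leq\mu/2)\leq e^{-\mu/8}$, and $\Pr(Y\geq2\lambda)\leq e^{-\lambda/3}$ for every $\lambda\geq\mu$.

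Let $Z$ be a random subset of a finite set whose elements are chosen independently. An event is *increasing* if it is preserved when $Z$ is enlarged. Harris' inequality [Har60] states that the probability of an intersection of increasing events is at least the product of their probabilities.

## 3 Lower bounds

This section proves Theorem 3.1. The bound in terms of $r$ follows from Lemma 3.2, which completes an arbitrary nonnegative partial matrix. The bound in terms of $p$ and $q$ follows from the degree conditions in Lemma 3.3.

**Theorem 3.1.** *Let $r\geq2$ and $p\geq q\geq10r$. Let $M$ be a $p\times q$ matrix of nonnegative rank at most $r$ without zero rows or columns. If $M_E$ has finitely many completions of nonnegative rank at most $r$, then*

$$|E|\geq\max\left\{\frac{2p+q}{1+3/\sqrt r},\ \frac{r^2}{50\log r}\right\}.$$

If no entry is missing, the bound is immediate. Otherwise, finiteness implies that

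$$M_E\text{ has no completion of nonnegative rank at most }r-1,\tag{3.1}$$

because one more term could raise a missing entry by any amount.

**Lemma 3.2.** *For every real $\delta>1$, a nonnegative partial matrix with $m\geq1$ observed entries has a completion of nonnegative rank at most $m/\delta+e\delta\log m+1$.*

*Proof.* We subtract nonnegative rank-one matrices until all observed entries are zero. There are at most $m/\delta$ columns with at least $\delta$ observed entries. Clear each of them with one subtraction.

Next choose a set $S$ of rows, including each row independently with probability $1/\delta$. Let $u$ be its indicator vector. Let $v_j$ be the smallest current observed entry in $S\times\{j\}$, or zero if there is none. Subtracting $uv^{\mathsf T}$ keeps the observed entries nonnegative.

A positive entry $(i,j)$ is cleared if $i$ is the only row of $S$ observed in column $j$. This has probability at least $\delta^{-1}(1-1/\delta)^{\delta-1}\geq1/(e\delta)$. Hence some $S$ clears at least this fraction of the positive entries. After $\lfloor e\delta\log m\rfloor+1$ such steps, none remain. ∎

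**Lemma 3.3.** *Assume the hypotheses of Theorem 3.1, and assume that some entry is missing. Let $d_i$ be the number of observed entries in row $i$. Then $d_i\geq2$ for every row $i$, and $\sum_{i:(i,j)\in E}d_i\geq r$ for every column $j$.*

*Proof.* Choose a factorization $M=AB$ of size $r$ with as few nonzero entries as possible. By (3.1), its terms are nonzero.

For each row $i$ and each $k\in[r]$ there is $(i,j)\in E$ with $b_{kj}>0$. Otherwise, increasing $a_{ik}$ would give infinitely many completions. Likewise, for each column $j$ and each $k$ there is $(i,j)\in E$ with $a_{ik}>0$.

The second assertion now follows if each $a_i$ has at most $d_i$ nonzero entries. Suppose that $a_i$ has more. Then some $z\neq0$, supported within the support of $a_i$, satisfies $zb_j=0$ whenever $(i,j)\in E$. For small $t$ we may replace $a_i$ by $a_i+tz$, so finiteness forces $zB=0$. A suitable $t$ then keeps $a_i+tz$ nonnegative and shrinks its support without changing $M$. This contradicts the choice of $(A,B)$.

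We have seen that $d_i\geq1$. Suppose that $(i,j)$ is the only observed cell in row $i$. Then $b_j$ is positive, and $m_{ij}>0$ because $a_i\neq0$. Any point $x$ of the simplex $\{x\geq0:xb_j=m_{ij}\}$ can replace $a_i$. By finiteness, $xB$ is constant on this simplex. Evaluating at its vertices shows that the rows of $B$ are proportional. Thus $M$ has nonnegative rank one, contrary to (3.1). ∎

*Proof of Theorem 3.1.* Assume that an entry is missing, and put $m=|E|$.

At most $m/\sqrt r$ columns have more than $\sqrt r$ observed entries. By Lemma 3.3, every other column has an observed entry in a row with $d_i\geq\sqrt r$. Such rows therefore contain at least $q-m/\sqrt r$ observed entries in total. There are at most $m/\sqrt r$ of them, and every other row has at least two observed entries. Hence

$$m\geq\left(q-\frac m{\sqrt r}\right)+2\left(p-\frac m{\sqrt r}\right),$$

which is the first bound.

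Suppose now that $m<r^2/(50\log r)$. Since $m\geq2p$, we have $r\geq3$ and $\delta:=3m/r>1$. Also $\log m\leq2\log r$. Lemma 3.2 gives a completion of nonnegative rank at most

$$\frac r3+\frac{6e}{50}\,r+1<\frac{2r}3+1\leq r.$$

This contradicts (3.1). ∎

## 4 Stable factorizations with few observed entries

In this section we prove the following theorem. We choose the factors in Section 4.1 and the observed entries in Section 4.2. In Section 4.3 we describe the possible limit terms and deduce stability.

**Theorem 4.1.** *For every $r\geq1$ there are a set $E$ of $O(r^2/\log(2r))$ cells and an $E$-stable factorization $(A,B)$ of size $r$ with the following properties. Each of $A$ and $B^{\mathsf T}$ has at most $9r$ rows, has no zero row, and contains each of $e_1,\dots,e_r$ at least three times as a row.*

Until the end of the proof, $r$ is sufficiently large and

$$n=6r,\qquad\rho=n^{1/10},\qquad T=\lceil\log^2n\rceil,\qquad N=\lceil n/\log n\rceil.$$

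### 4.1 The factors

The terms of our factorization will be the indicator matrices of $r$ small, well-separated rectangles.

**Lemma 4.2.** *There are sets of rows $R_1,\dots,R_r\subseteq[n]$ and sets of columns $C_1,\dots,C_r\subseteq[n]$ with the following properties. Here $H_k=R_k\times C_k$ is called a* block, *and $H=\bigcup_kH_k$.*

1. *For $k\neq l$ we have $|R_k\cap R_l|+|C_k\cap C_l|\leq1$. In particular, the blocks are disjoint.*
2. *Every rectangle in $H$ with at least two rows and at least two columns lies in one block.*
3. *Every line contains at most $4\rho^2$ cells of $H$.*
4. *If $L\subseteq[n]$ and $|L|\geq n/2$, then at most $n/\sqrt\rho$ indices $k$ satisfy $|R_k\cap L|<\rho/4$.*
5. *If $Y\subseteq[n]$ and $|Y|\leq N/2$, then at most $|Y|/2$ indices $k$ satisfy $R_k\cap[N]\subseteq Y$.*

*Properties 4 and 5 also hold with $C_k$ in place of $R_k$.*

*Proof.* Choose $2r$ pairs $(R_k,C_k)$ by including each element in each set independently with probability $\rho/n$. By the Chernoff bounds, with probability tending to one every set has at most $2\rho$ elements and every line belongs to at most $2\rho$ sets. This gives property 3.

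For fixed $L$ and $k$, we have $|R_k\cap L|<\rho/4$ with probability at most $e^{-\rho/16}$. Thus property 4 fails for the sets $R_k$ with probability at most $2^{n}2^{2r}e^{-n\sqrt\rho/16}=o(1)$.

For fixed $Y$ and $k$, we have $R_k\cap[N]\subseteq Y$ with probability at most $(1-\rho/n)^{N/2}\leq e^{-\rho/(2\log n)}$. A failure of property 5 involves $y=\lfloor|Y|/2\rfloor+1$ indices. For given $y$ there are at most $n^{3y}$ choices of $Y$ and these indices. The failure probability is therefore at most

$$\sum_{y\geq1}\left(n^3e^{-\rho/(2\log n)}\right)^y=o(1).$$

The same estimates apply to the sets $C_k$.

Let $\Gamma$ be the bipartite graph that joins each index $k$ to the rows in $R_k$ and the columns in $C_k$. Its expected number of cycles of length $2s$ is at most $(2r)^s(2n)^s(\rho/n)^{2s}\leq\rho^{2s}$. The expected number of cycles of length at most eight is thus at most $3n^{4/5}=o(r)$.

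By Markov's inequality, some outcome satisfies properties 3–5 and has at most $r$ such cycles. Delete one index from each of these cycles, and retain $r$ of the remaining indices. Properties 3–5 are preserved. Property 1 holds because there is no cycle of length four.

For property 2, first take a $2\times2$ rectangle $\{i,i'\}\times\{j,j'\}\subseteq H$. It gives a closed walk $i,k_1,j,k_2,i',k_3,j',k_4,i$ in $\Gamma$. The edges of this walk form a tree, so each is traversed an even number of times. Each of the four lines is visited once, so the walk enters and leaves it along the same edge. Hence $k_1=k_2=k_3=k_4$. In a larger rectangle, any two cells lie in a common $2\times2$ subrectangle. Since the blocks are disjoint, property 2 follows. ∎

### 4.2 The observed entries

Let $Z\subseteq[n]\times[n]$. A *row list* is a possibly empty sequence $(i_1,i_2,\dots)$ of at most $T$ distinct rows. It *reaches* the cell $(i_s,j)$ if none of $(i_1,j),\dots,(i_{s-1},j)$ belongs to $Z$. It reaches no cells in other rows. *Column lists* are defined in the same way, with rows and columns exchanged.

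**Lemma 4.3.** *There is a set $Z$ of at most $200n^2/\log n$ cells with the following properties.*

1. *Every $T\times T$ rectangle meets $Z$.*
2. *For any $r$ row lists and $r$ column lists, there are a set $L$ of rows and a set $L'$ of columns, each of size at least $n/2$, with this property: whenever $I\subseteq L$ and $J\subseteq L'$ have at least $\rho/8$ elements each, some cell of $I\times J$ is reached by none of the lists.*

*Proof.* Include each cell independently with probability $\theta=100/\log n$. The size bound holds with probability tending to one. Property 1 fails with probability at most $n^{2T}e^{-\theta T^2}=o(1)$.

For $s\geq1$, put $\omega(s)=-\log(1-(1-\theta)^s)$. A fixed set of $s$ cells meets $Z$ with probability $e^{-\omega(s)}$. Moreover,

$$\sum_{s\geq1}\omega(s)\leq\sum_{s\geq1}\sum_{u\geq1}\frac{e^{-\theta su}}u=\sum_{u\geq1}\frac1{u(e^{\theta u}-1)}\leq\frac2\theta.\tag{4.1}$$

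A *row profile* is a pair $(i,\mathcal S)$, where $i$ is a row and $\mathcal S$ is a family of at most $T$ nonempty sets of rows. Each set must have size less than $T$, and we require $\sum_{S\in\mathcal S}\omega(|S|)\leq2/\theta$. The *range* of the profile is $\{i\}\cup\bigcup_{S\in\mathcal S}S$. There are at most $(n+1)^{T^2}$ row profiles. Column profiles are defined likewise.

Call a row profile $(i,\mathcal S)$ and a column profile $(j,\mathcal S')$ a *good pair* if $Z$ meets $S\times\{j\}$ for all $S\in\mathcal S$ and meets $\{i\}\times S'$ for all $S'\in\mathcal S'$. By Harris' inequality, a fixed pair is good with probability at least $e^{-4/\theta}=n^{-1/25}$. This event depends only on the cells in the product of the two ranges.

Let $\nu=\lceil n^{1/20}\rceil$. Take $\nu$ row profiles with disjoint ranges and $\nu$ column profiles with disjoint ranges. The $\nu^2$ events are independent. The probability that some such choice contains no good pair is therefore at most

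$$(n+1)^{2\nu T^2}\exp\left(-\nu^2n^{-1/25}\right)=o(1).$$

Fix $Z$ satisfying the size bound and property 1, for which every such choice contains a good pair.

Now consider $r$ row lists. At most $r$ rows occur in more than $T$ lists. Delete these rows from all lists. In each shortened list, assign weight $\omega(s)$ to the row with $s\geq1$ predecessors. By (4.1), at most $r$ rows receive total weight greater than $2/\theta$. At most $r$ rows come first in a shortened list. Let $L$ consist of the rows of none of these three kinds, so that $|L|\geq n-3r=n/2$. Define $L'$ in the same way from the column lists.

Each $i\in L$ has a profile, formed by its sets of predecessors in the shortened lists. Each range has at most $T^2$ elements. Each row lies in at most $T^2$ of these ranges, because it occurs in at most $T$ shortened lists. So a range meets at most $T^4$ ranges, including itself.

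Since $\rho/(8T^4)\geq\nu$, we can greedily select $\nu$ rows of $I$ with disjoint ranges, and likewise $\nu$ columns of $J$. A good pair among them gives a cell that no original list reaches. ∎

Let $H^*$ be the set of cells $(i,j')$ for which there are $i',j$ with $(i,j),(i',j),(i',j')\in H$. Then $H\subseteq H^*$, and $|H^*|\leq n(4\rho^2)^3=64n^{8/5}$ by Lemma 4.2(3). We observe

$$E=H^*\cup Z\cup([N]\times[n])\cup([n]\times[N]).\tag{4.2}$$

This set has $O(r^2/\log r)$ cells.

### 4.3 Limit terms

A *segment* of the block $H_k$ is a set $\{i\}\times C_k$ with $i\in R_k$, or a set $R_k\times\{j\}$ with $j\in C_k$. A limit term is *thin* if its support lies in one line. In particular, the zero term is thin.

**Lemma 4.4.** *Let $E$ be as in (4.2), and let $X$ be a limit term with support $F\subseteq H$.*

1. *The set $F$ is covered by the cells reached by one row list and one column list, at most $2T$ segments, and at most one block. If $X$ is thin, no block is needed.*
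2. *If $X$ is not thin and $F$ meets $[N]\times[N]$, then $F$ lies in one block.*

*Proof.* We may assume that $F\neq\emptyset$. If $(i,j),(i',j),(i',j')\in F$, then $(i,j')\in H^*\subseteq E$, so $(i,j')\in F$ by (2.1). The connected components of $F$ are therefore rectangles $I_s\times J_s$.

If $F$ contains a cell of $[N]\times[N]$, then both lines through that cell are fully observed. By (2.1), $F$ is connected. The second assertion now follows from Lemma 4.2(2).

For the first assertion, write $X$ as a limit of partial matrices $(uv^{\mathsf T})_E$, omitting the index of the sequence. Choose a cell $(i_s,j_s)$ in each component. After passing to a subsequence and renumbering the components, we have $u_{i_1}\geq u_{i_2}\geq\cdots>0$ throughout. For $s<s'$, $i\in I_s$ and $j\in J_{s'}$, the quantity

$$u_iv_j=\frac{u_iv_{j_s}}{u_{i_s}v_{j_s}}\cdot\frac{u_{i_s}}{u_{i_{s'}}}\cdot u_{i_{s'}}v_j$$

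has positive lower limit. Since $(i,j)\notin F$, this cell cannot be observed. Thus

$$(I_s\times J_{s'})\cap Z=\emptyset\qquad\text{for }s<s'.\tag{4.3}$$

Let $c$ be the first index with $|I_1|+\dots+|I_c|\geq T$, or the last index if there is none. The components before $c$ have fewer than $T$ rows in total. By (4.3) and Lemma 4.3(1), the components after $c$ have fewer than $T$ columns in total.

Form a row list from the components with $s\leq c$ and $|I_s|=1$, in increasing order of $s$. Form a column list from the components with $s\geq c$ and $|J_s|=1$, in decreasing order of $s$. By (4.3), these lists reach all cells of those components.

Consider a component with $s<c$ and $|I_s|\geq2$. Each of its rows lies in a segment. This is clear if $|J_s|=1$, and follows from Lemma 4.2(2) otherwise. Fewer than $T$ segments thus cover all these components. The same argument applies to the components with $s>c$ and $|J_s|\geq2$.

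Only component $c$ can remain, and only if it has at least two rows and two columns. In that case it lies in one block, and $X$ is not thin. ∎

*Proof of Theorem 4.1.* Let the columns of $A$ be the indicator vectors of the sets $R_k$, and let the rows of $B$ be those of the sets $C_k$. Then $AB$ is the indicator matrix of $H$. Let $E$ be as in (4.2), and suppose that $(A_tB_t)_E\to(AB)_E$. Along a subsequence we obtain $r$ limit terms with sum $(AB)_E$. Their supports lie in $H$ and cover $H$.

*Step 1: at most $N/2$ limit terms are thin.* Apply Lemma 4.4(1) to each term, and apply Lemma 4.3(2) to the resulting lists to obtain $L$ and $L'$. At most $2Tr$ segments are used, so at most $16Tr/\rho$ blocks contain more than $\rho/8$ of them. By Lemma 4.2(4), at most $2n/\sqrt\rho$ blocks have $|R_k\cap L|<\rho/4$ or $|C_k\cap L'|<\rho/4$. The number of blocks of these kinds is at most

$$\frac{16Tr}\rho+\frac{2n}{\sqrt\rho}\leq\frac N2.$$

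Take any other block $H_k$. Remove from $R_k\cap L$ and $C_k\cap L'$ the lines of the used segments of $H_k$. At least $\rho/8$ rows and $\rho/8$ columns remain, so the rectangle they form contains a cell reached by no list. Since the blocks are disjoint, this cell lies in no used segment and in no other block. Hence $H_k$ is the block used for one of the terms. It follows that at least $r-N/2$ terms use a block, and these terms are not thin.

*Step 2: the limit terms are the indicators of the blocks.* Let $s\leq N/2$ be the number of thin terms. Cover their supports by a set $Y$ of rows and a set $Y'$ of columns with $|Y|+|Y'|\leq s$. By Lemma 4.2(5), at least $r-s/2$ blocks contain a cell of $[N]\times[N]$ outside these lines. Such a cell belongs to the support of a term that is not thin. By Lemma 4.4(2), that support lies in the same block.

Distinct blocks give distinct terms, so $r-s/2\leq r-s$. Therefore $s=0$, and each of the $r$ blocks contains the support of exactly one term. After renumbering, the $k$th limit term is the indicator of $H_k$.

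*Step 3: the factors converge.* Lemma 4.2(5), applied to the empty set, gives $i\in R_k\cap[N]$ and $j\in C_k\cap[N]$. Rescale so that $(A_t)_{ik}=1$. Row $i$ is fully observed, so the $k$th row of $B_t$ converges to that of $B$. In particular, $(B_t)_{kj}\to1$. Column $j$ is fully observed, so the $k$th column of $A_t$ converges to that of $A$. This proves stability.

*Step 4: adding unit vectors.* Append three copies of each $e_k$ to the rows of $A$, and observe the new rows in the columns $[N]$. Append three copies of each $e_k$ to the columns of $B$, and observe them in the rows $[N]$. This adds $6rN$ cells and gives a $9r\times9r$ matrix.

To check stability, we may assume that the old parts of the factors converge. Let $x_t$ be the row of $A_t$ in the position of a new row $e_k$. Each $C_l\cap[N]$ has at least two elements, by Lemma 4.2(5) applied to sets of size at most one. So for $l\neq k$, Lemma 4.2(1) gives a column $j\in(C_l\cap[N])\setminus C_k$. The observed entry in this column tends to zero, which forces $(x_t)_l\to0$. An entry in a column of $C_k\cap[N]$ then gives $(x_t)_k\to1$. The new columns are treated in the same way.

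Finally, delete any zero rows of $A$ and zero columns of $B$. This preserves stability, since a competing sequence can be padded with zeros. The theorem follows for all sufficiently large $r$.

For the finitely many remaining $r$, let $A$ consist of three stacked identity matrices, let $B=A^{\mathsf T}$, and observe every entry. After reordering, $AB$ is block diagonal with $r$ all-ones blocks. By (2.1), the support of each limit term lies in one of them. So the $r$ limit terms are the indicators of these blocks, and the factors converge as in Step 3. ∎

## 5 Unique nonnegative rank-$r$ completion

We now construct the examples that match Theorem 3.1. Zero entries are allowed in Section 5.1 and excluded in Section 5.2.

Both constructions append rows to $A$ and columns to $B$, starting from an identifiable factorization $(A,B)$. Up to equivalence, any competing factorization agrees with $(A,B)$ on the old lines. It therefore suffices to check that the new observations determine the new nonnegative vectors when the old ones are known.

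### 5.1 Matrices without zero rows or columns

Here the main observation is that one new row and one new column can be determined together by three entries, whatever the value of $r$.

**Theorem 5.1.** *Let $r\geq2$ and $p\geq q\geq10r$. There are a $p\times q$ matrix $M$ of rank and nonnegative rank $r$, without zero rows or columns, and a set $E$ with*

$$|E|\leq2p+q+O(r^2/\log r),$$

*such that $M$ is the only completion of $M_E$ of nonnegative rank at most $r$.*

*Proof.* Take $(A,B)$ from Theorem 4.1. It is identifiable by Lemma 2.2. Append the column $g=\mathbf 1$ to $B$ and the row $h=(1,2,\dots,2)$ to $A$. Each is determined by observing its $r$ products with the unit vectors in the other factor.

Every further row $x$ of $A$ and column $y$ of $B$ will equal $e_1$. Add them in pairs for as long as possible, observing the three entries

$$xg=1,\qquad hy=1,\qquad xy=1.$$

For nonnegative $x$ and $y$, the first equation gives $x_k\leq1$ for all $k$. Hence

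$$1=xy\leq\sum_ky_k\leq y_1+2\sum_{k\geq2}y_k=1.$$

This forces $y=e_1$, and then $x=e_1$.

An unpaired row is determined by the two entries $xg=1$ and $xe_1=1$. An unpaired column is determined similarly, using $h$. If $p'\leq p$ rows and $q'\leq q$ columns are added in this way, they require $2\max\{p',q'\}+\min\{p',q'\}\leq2p+q$ entries.

Both factors contain an identity matrix, $A$ has no zero row, and $B$ has no zero column. So their product has rank $r$ and no zero line. ∎

**Example 5.2.** The same proof can start from the fully observed $r\times r$ identity matrix. It then gives an explicit pattern with $r^2+2r+3(q-r-1)+2(p-q)$ entries. For $p=q=1000$ and $r=10$, this is $3087$ entries. Finiteness for ordinary rank ten requires at least $10000$.

### 5.2 Positive matrices

We remove all zero entries at the cost of three additional terms. Lemma 5.4 gives the inequality that fixes these terms, and Proposition 5.5 attaches them to a stable factorization. This is where we need stability rather than identifiability alone.

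**Theorem 5.3.** *Let $r\geq2$ and $p\geq q\geq10r$. There are a $p\times q$ matrix $M$ of rank and nonnegative rank $r$, with all entries positive, and a set $E$ with*

$$|E|\leq3(p+q)+O(r^2/\log r),$$

*such that $M$ is the only completion of $M_E$ of nonnegative rank at most $r$.*

Let $D$ be the $6\times3$ matrix whose rows are the permutations of $(3,1,0)$. It has rank three, and any two of its rows have positive inner product. Put $K=\{v\in\mathbb R^3:Dv\geq0\}$.

**Lemma 5.4.** *Every $v\in K$ satisfies $\max_av_a=\|v\|_\infty$. For $v,w\in K$ we have*

$$(\mathbf 1^{\mathsf T}v)(\mathbf 1^{\mathsf T}w)\geq v^{\mathsf T}w.$$

*If equality holds and $v,w\neq0$, then $v$ and $w$ are positive multiples of the same unit vector.*

*Proof.* If $v\geq0$, the first assertion is clear. In this case $\mathbf 1^{\mathsf T}v\geq\|v\|_2$, with equality only for multiples of unit vectors.

Otherwise, say $v_3=-s<0$. Then $v_1,v_2\geq3s$, which again gives the first assertion. Moreover, $\mathbf 1^{\mathsf T}v>0$ and

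$$(\mathbf 1^{\mathsf T}v)^2-\|v\|_2^2=2(v_1v_2-sv_1-sv_2)\geq\tfrac23v_1v_2>0.$$

The remaining assertions follow from the Cauchy–Schwarz inequality. ∎

Take $(A,B)$ and $E$ from Theorem 4.1. Let $P$ have as many rows as $A$, each of them a row of $D$. Since every unit vector occurs three times in $A$, we can arrange that

$$\text{for all }k\in[r]\text{ and }a\in[3]\text{, some row }i\text{ has }A_{i,:}=e_k\text{ and }P_{ia}=0.\tag{5.1}$$

Choose $Q^{\mathsf T}$ in the same way for $B^{\mathsf T}$. For $\varepsilon>0$, define

$$A^\varepsilon=\begin{pmatrix}A&\varepsilon P\\0&D\end{pmatrix},\qquad B^\varepsilon=\begin{pmatrix}B&0\\\varepsilon Q&D^{\mathsf T}\end{pmatrix}.$$

Their product

$$A^\varepsilon B^\varepsilon=\begin{pmatrix}AB+\varepsilon^2PQ&\varepsilon PD^{\mathsf T}\\\varepsilon DQ&DD^{\mathsf T}\end{pmatrix}\tag{5.2}$$

is positive and has rank $r+3$. Let $E'$ consist of $E$, the last six rows and the last six columns.

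**Proposition 5.5.** *For all sufficiently small $\varepsilon>0$, the factorization $(A^\varepsilon,B^\varepsilon)$ of size $r+3$ is $E'$-identifiable.*

*Proof.* Suppose otherwise. Then there are $\varepsilon_t\to0$ and factorizations $(A_t,B_t)$ of size $r+3$ that agree with (5.2) on $E'$ for $\varepsilon=\varepsilon_t$, but are not equivalent to $(A^{\varepsilon_t},B^{\varepsilon_t})$.

*Step 1: the limit.* Pass to a subsequence along which all terms converge on $E'$. Since $DD^{\mathsf T}$ has rank three, at least three limit terms are nonzero in the lower right corner. Place three of these last.

All limit terms vanish on the two off-diagonal parts of (5.2), which are fully observed. By (2.1), the last three limit terms vanish on $E$. The sum of the first $r$ terms therefore tends to $(AB)_E$ on $E$. By stability, we may assume that the upper left parts of $A_t$ and $B_t$ tend to $A$ and $B$.

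Rescale each of the last three terms so that the last six coordinates of both its factors converge to nonzero vectors. Each term tends to zero on the off-diagonal parts of (5.2), so

$$A_t\to\begin{pmatrix}A&0\\0&D'\end{pmatrix},\qquad B_t\to\begin{pmatrix}B&0\\0&D''\end{pmatrix},\qquad D'D''=DD^{\mathsf T}.$$

In particular, $A_t$ and $B_t$ have rank $r+3$ for large $t$. Fix a sufficiently large $t$ and write $\varepsilon=\varepsilon_t$.

*Step 2: the last three terms.* The last six rows of $A_tB_t$ equal $D\,(\varepsilon Q\ \ D^{\mathsf T})$, and $B_t$ has a right inverse. So the last six rows of $A_t$ have the form $DV$. Similarly, the last six columns of $B_t$ have the form $W^{\mathsf T}D^{\mathsf T}$. By nonnegativity, the columns $v_\ell$ of $V$ and $w_\ell$ of $W$ lie in $K$. They are nonzero for $\ell>r$.

The lower right corner of (5.2) gives

$$\sum_{\ell=1}^{r+3}v_\ell w_\ell^{\mathsf T}=\operatorname{Id}_3.\tag{5.3}$$

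The sum of the entries of $\operatorname{Id}_3$ equals its trace. Therefore

$$\sum_{\ell=1}^{r+3}\left((\mathbf 1^{\mathsf T}v_\ell)(\mathbf 1^{\mathsf T}w_\ell)-v_\ell^{\mathsf T}w_\ell\right)=0.$$

By Lemma 5.4, every summand is zero. Thus for each $\ell>r$, the vectors $v_\ell$ and $w_\ell$ are positive multiples of one unit vector.

*Step 3: the first $r$ terms.* For each row $i$ other than the last six, the upper right part of (5.2) gives

$$\sum_{\ell=1}^{r+3}(A_t)_{i\ell}\,w_\ell^{\mathsf T}=\varepsilon P_{i,:}.\tag{5.4}$$

Suppose that $\mu=\max_{\ell\leq r}\|w_\ell\|_\infty$ is positive. By Lemma 5.4, $(w_k)_a=\mu$ for some $k\leq r$ and $a\in[3]$. Take $i$ as in (5.1). The vectors $w_\ell$ with $\ell>r$ are nonnegative, so coordinate $a$ of (5.4) gives

$$0\geq\mu\Big((A_t)_{ik}-\sum_{\ell\leq r,\ \ell\neq k}(A_t)_{i\ell}\Big).$$

For each of the finitely many pairs $(i,k)$ with $A_{i,:}=e_k$, the expression in parentheses tends to one. This is a contradiction for large $t$. Hence $w_\ell=0$ for $\ell\leq r$, and by symmetry $v_\ell=0$ for $\ell\leq r$.

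By (5.3), we can now reorder and rescale the last three terms so that $v_{r+a}=w_{r+a}=e_a$. Equation (5.4) shows that the upper right part of $A_t$ is $\varepsilon P$. Likewise, the lower left part of $B_t$ is $\varepsilon Q$. The product of the upper left parts of $A_t$ and $B_t$ therefore agrees with $AB$ on $E$. By Lemma 2.2, these parts are equivalent to $(A,B)$. Thus $(A_t,B_t)$ is equivalent to $(A^\varepsilon,B^\varepsilon)$, contrary to its choice. ∎

*Proof of Theorem 5.3.* For $r\in\{2,3\}$, take a rank-$r$ product of positive $p\times r$ and $r\times q$ matrices. By Remark 2.3, it is determined by $r(p+q-r)\leq3(p+q)$ entries.

For $r\geq4$, apply Theorem 4.1 and Proposition 5.5 with $r-3$ in place of $r$. This gives an identifiable factorization of size $r$ with $O(r^2/\log r)$ observed entries. Its product has rank $r$ and fewer than $9r$ rows and columns. Append an all-ones row to the left factor and an all-ones column to the right factor. Since the factors have rank $r$, each of these is determined by $r$ entries.

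Let every further row of the left factor be $x=(0,\dots,0,3,1,0)$. Observe its products with the three columns

$$(0,\dots,0,3,1,0)^{\mathsf T},\qquad(0,\dots,0,1,3,0)^{\mathsf T},\qquad\mathbf 1$$

of the right factor. The first two give $x_{r-2}=3$ and $x_{r-1}=1$. The third shows that the other coordinates sum to zero, so they vanish. Add further columns to the right factor in the same way, until the product has size $p\times q$. This takes at most $3(p+q)$ entries.

In every row of the left factor and every column of the right factor, at least two of the last three coordinates are positive. Hence all entries of the product are positive. ∎

Some gap between $q$ and $r$ is necessary in these theorems. If $q=r$, then every nonnegative completion has nonnegative rank at most $r$, so all $pq$ entries must be observed.

**Question 1.** What is the least number of entries that forces a unique completion without zero rows or columns when $r<q<10r$?
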